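# The Price of K-FAC in One-Shot Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

FedFisher merges client models in a single round by weighting them with their Fisher information matrices. Its theory assumes the full Fisher, while its best practical version uses the Kronecker-factored approximation K-FAC. We determine what this substitution costs for wide two-layer ReLU networks. On the training set it costs nothing: the K-FAC model has vanishing loss for every partition of the data. On new data it changes the rate of learning. With $N$ noiseless samples on the sphere $S^d$, the full Fisher reproduces centralized training and has risk $\tilde O(N^{-1-1/d})$ under arbitrary heterogeneity. For networks with a bias, the worst-case risk of K-FAC is $\tilde\Theta(N^{-2/d})$, the rate of the nearest-neighbor rule. The lower bound needs only two clients and holds for every non-constant target. Without a bias, K-FAC can be inconsistent on linear targets. We also give a variant of K-FAC that supports secure aggregation, and a client-side correction that restores the centralized rate for networks with a bias.

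## 1 Introduction

In one-shot federated learning (FL), each of $M$ clients trains on its own data and sends one message to a server, which must produce a model for the pooled data. In FedFisher (Jhunjhunwala et al., 2024), client $i$ sends its weights $W_i$ and a positive semi-definite approximation $\tilde F_i$ of its Fisher matrix. The server returns

$$
W^*=\arg\min_W\Big\{\sum_{i=1}^M\|W-W_i\|^2\ :\ \sum_{i=1}^M\tilde F_i(W-W_i)=0\Big\}. \tag{1}
$$

Jhunjhunwala et al. prove that the training loss of $W^*$ vanishes for wide two-layer ReLU networks when $\tilde F_i$ is the full Fisher. That matrix is too large to send. Their strongest experiments use K-FAC (Martens and Grosse, 2015), which they leave outside the analysis. Kronecker-factored systems of the same kind underlie other merging methods (Tam et al., 2024; Liu et al., 2024; Guo et al., 2026). We know of no training or test guarantee for the resulting networks. Even for the full Fisher, the generalization bound of Jhunjhunwala et al. contains a term that grows with the sample size. They conjecture that bounded heterogeneity would improve it. Appendix A discusses further related work.

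We therefore ask: *What does the server lose when clients send K-FAC factors in place of the Fisher, and does the loss disappear with more neurons or more data?*

**Our Contributions.** At each training point, the full Fisher makes the merged model copy the client's prediction. We find that K-FAC makes it copy a whole linear function. The extra coefficients are by-products of local training, and clients disagree about them even when all labels are correct.

- We characterize the K-FAC model exactly (Section 2) and prove that its training loss vanishes (Theorem 1).
- We prove the test risk bounds in the table below (Theorems 2–5). The upper bounds need no assumption on heterogeneity or on the number of clients.
- We show how to make K-FAC compatible with secure aggregation, and how clients can remove the harmful coefficients (Section 4).

| | Training loss | Worst-case risk, with bias | Worst-case risk, no bias |
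|---|---|---|---|
| Full Fisher | $\to0$ (known) | $\tilde O(N^{-1-1/d})$ | $\tilde O(N^{-1-1/d})$ |
| K-FAC | $\to0$ | $\tilde\Theta(N^{-2/d})$ | $\Omega(1)$ |

## 2 What FedFisher(K-FAC) Computes

The data are unit vectors $x_1,\dots,x_N\in\mathbb R^p$ with real labels $y_k$. Nonempty sets $D_1,\dots,D_M$ partition $[N]$, and $i(k)$ is the client holding sample $k$. The network has trained weights $W\in\mathbb R^{m\times p}$ with rows $w_r$, and fixed signs $a_r$:

$$
f(W,x)=\frac1{\sqrt m}\sum_{r=1}^m a_r\max\{w_r^\top x,0\}=g(W,x)^\top Wx,\qquad g(W,x)=\frac{\big(a_r\mathbb 1\{w_r^\top x\ge0\}\big)_{r\le m}}{\sqrt m}.
$$

We call $g_k=g(W_{i(k)},x_k)$ the *gate vector* of sample $k$. For the squared loss, the full Fisher of client $i$ is the operator $U\mapsto |D_i|^{-1}\sum_{k\in D_i}(g_k^\top Ux_k)\,g_kx_k^\top$. Its K-FAC approximation is

$$
U\mapsto B_iUA_i,\qquad B_i=\frac1{|D_i|}\sum_{k\in D_i}g_kg_k^\top,\qquad A_i=\frac1{|D_i|}\sum_{k\in D_i}x_kx_k^\top .
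$$

To treat both together, let $P_k$ be the orthogonal projection onto

$$
E_k=\operatorname{span}\{x_k\}\quad\text{(full Fisher)},\qquad E_k=\operatorname{span}\{x_l:l\in D_{i(k)}\}\quad\text{(K-FAC)}.
$$

Write $\bar W=\frac1M\sum_iW_i$.

**Proposition 1.** *If $g_1,\dots,g_N$ are linearly independent, then $W^*$ is the unique matrix $\bar W+\sum_kg_k\beta_k^\top$ with $\beta_k\in E_k$ that satisfies*

$$
P_k\,(W^*-W_{i(k)})^\top g_k=0\qquad\text{for all }k. \tag{2}
$$

All proofs are in Appendix B. The proposition shows that only the range of $\tilde F_i$ matters, so reweighting the clients has no effect. For the full Fisher, (2) preserves the number $g_k^\top W_{i(k)}x_k$. For K-FAC, it preserves the linear function $x\mapsto g_k^\top W_{i(k)}x$ on $E_k$.

## 3 Theoretical Analysis for Two-layer Over-parameterized Networks

**Novelty of Analysis.** A small approximation error $\tilde F_i-F_i$ is neither assumed nor needed. We identify the K-FAC model with the kernel interpolant of a vector field whose values jump between neighboring points held by different clients. The norm of this interpolant grows with $N$, which defeats the usual norm-based generalization argument. A commutator estimate (Lemma 6) shows that the jumps reach the prediction only after being multiplied by the spacing of the sample.

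### 3.1 Training Error and the Wide Limit

**Definition 1** (Gate kernel). Let $G(x,x')=\frac12-\frac1{2\pi}\arccos(x^\top x')$. The neural tangent kernel is $\Theta(x,x')=x^\top x'\,G(x,x')$.

**Assumption 1** (Data). We have $|y_k|\le1$, and the matrix $\mathbf G=(G(x_k,x_l))_{k,l}$ satisfies $\mathbf G\succeq\lambda I$ for some $\lambda>0$.

**Assumption 2** (Local training). The common initialization $W_0$ has independent $\mathcal N(0,\kappa^2)$ entries with $0<\kappa\le1$, and the $a_r$ are independent uniform signs. Client $i$ takes $K$ gradient steps on $\frac12\sum_{k\in D_i}(f(W,x_k)-y_k)^2$ with step size $\eta\le c\lambda/N^2$, where $c$ is a small absolute constant.

**Note on Assumptions.** A positive $\lambda$ exists whenever no two inputs are parallel. Indeed, $\mathbf G$ is the Gaussian Gram matrix of the functions $w\mapsto\mathbb 1\{w^\top x_k\ge0\}$, and these jump across distinct hyperplanes. By Schur's inequality, $\lambda$ also bounds from below the least eigenvalue of the Gram matrix of $\Theta$, which is the parameter used by Jhunjhunwala et al.

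Throughout, $\mathsf P$ denotes a polynomial in $N,1/\lambda,1/\delta$ that may change between occurrences, and $\rho_K=(1-\eta\lambda/2)^K$.

**Theorem 1** (Training error). *Let Assumptions 1 and 2 hold and $m\ge\mathsf P/\kappa^2$. For both the full Fisher and K-FAC, with probability at least $1-\delta$,*

$$
\frac1N\sum_k\big(f(W^*,x_k)-y_k\big)^2\le\mathsf P\Big(\rho_K+\frac1{\kappa^2m}\Big).
$$

To describe the predictions elsewhere, fix a set $\mathcal X$ of unit vectors containing the inputs. Let $\mathcal G$ and $\mathcal H$ be the reproducing kernel Hilbert spaces of $G$ and $\Theta$ on $\mathcal X$. A *field* is an element $v\in\mathcal G^p$, and it represents the function $x\mapsto x^\top v(x)$.

**Definition 2** (Limit predictor). The *local field* of client $i$ is $v_i=\sum_{k\in D_i}\alpha_kG(\cdot,x_k)x_k$, with coefficients determined by $x_k^\top v_i(x_k)=y_k$ for $k\in D_i$. For vectors $u=(u_k)_{k\le N}$, let $\mathcal I(u)$ be the field $v$ of least norm with $P_kv(x_k)=P_ku_k$ for all $k$. Set

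$$
\hat v=\mathcal I\big((v_{i(k)}(x_k))_k\big),\qquad \hat f(x)=x^\top\hat v(x).
$$

We write $\hat f_{\rm full}$ and $\hat f_{\rm KFAC}$ for the two cases.

**Theorem 2** (Wide limit). *Under the conditions of Theorem 1, for any fixed probability measure $\mu$ on $\mathcal X$, with probability at least $1-\delta$,*

$$
\int\big(f(W^*,x)-\hat f(x)\big)^2d\mu(x)\le\mathsf P\Big(\rho_K+\kappa^2+\frac1{\kappa\sqrt m}\Big).
$$

**Takeaways.** Theorem 1 has no error term for the Kronecker approximation. For the full Fisher, the constraints defining $\hat v$ are just $x_k^\top\hat v(x_k)=y_k$. Thus $\hat f_{\rm full}$ is the centralized minimum-norm interpolant for every partition, whereas $\hat f_{\rm KFAC}$ depends on who holds which point.

The diagonal approximation does not fit the training data. Give $x_1=(1,1)/\sqrt2$ and $x_2=(-1,1)/\sqrt2$ to different clients. In the wide limit, half of the neurons active at $x_1$ are also active at $x_2$, and diagonal merging halves client 1's update on them. The prediction at $x_1$ tends to $3y_1/4$.

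### 3.2 Generalization

**Assumption 3** (Sampling). Fix $d\ge2$. The points $z_k$ are independent and uniform on $S^d$, and $x_k=x(z_k)$. In the model *with bias*, $x(z)=(z,1)/\sqrt2$ and $p=d+2$. In the model *without bias*, $x(z)=z$ and $p=d+1$. We take $\mathcal X=x(S^d)$ and $y_k=f^\star(x_k)$ with $f^\star\in\mathcal H$.

The risk is $\mathcal R(f)=\mathbb E_z(f(x(z))-f^\star(x(z)))^2$. Since $\hat f$ is linear in the labels, their scale is immaterial. Constants $c,C>0$ depend only on $d$ unless stated otherwise.

**Theorem 3** (Upper bounds). *Let $N\ge N_0(d,\delta)$. With probability at least $1-\delta$, the following hold simultaneously for all targets, all $M$ and all partitions. In both models,*

$$
\mathcal R(\hat f_{\rm full})\le C\|f^\star\|_{\mathcal H}^2\Big(\frac{\log(N/\delta)}N\Big)^{1+1/d}. \tag{3}
$$

*In the model with bias,*

$$
\mathcal R(\hat f_{\rm KFAC})\le\frac C\delta\,\|f^\star\|_{\mathcal H}^2\,\frac{\log^{1+3/d}(N/\delta)}{N^{2/d}}. \tag{4}
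$$

**Theorem 4** (The exponent $2/d$ is sharp). *In the model with bias, let $f^\star\in\mathcal H$ be any non-constant target. There are a spherical cap $\Omega$ and a constant $c>0$, depending on $f^\star$ and $d$, with the following property. Give each sample in $\Omega$ to client 2 independently with probability $1/2$, and give all other samples to client 1. Then*

$$
\Pr\big[\mathcal R(\hat f_{\rm KFAC})\ge cN^{-2/d}\big]\to1\qquad(N\to\infty).
$$

**Theorem 5** (Inconsistency without bias). *In the model without bias, suppose each client holds at least $p$ inputs, lying in a set of diameter at most $\log^{-2}N$. Let $\mathcal R_j$ be the risk of $\hat f_{\rm KFAC}$ when the target is the $j$-th coordinate of $x$. Then*

$$
\sum_{j=1}^p\mathcal R_j\ge\Big(1-\frac1p\Big)^2-o_{\mathbb P}(1).
$$

For comparison, the zero predictor has $\sum_j\mathcal R_j=1$. Cutting the sphere into $O(\log^{2d}N)$ cells of comparable size gives such a partition with probability tending to one.

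**Takeaways.** With a bias, risk $\varepsilon$ takes $\tilde O(\varepsilon^{-d/(d+1)})$ samples under the full Fisher, and can take order $\varepsilon^{-d/2}$ under K-FAC. These conclusions apply at polynomial width. By Lemmas 4 and 5, we may take $1/\lambda= CN^{1+1/d}/\delta$. Suitable $m$, $K$ and $1/\kappa$, all polynomial in $N$ and $1/\delta$, then make the error in Theorem 2 smaller than $N^{-2}$.

**Effect of Data Heterogeneity.** In Theorem 4, client 1 holds at least a random half of the sample. By the proof of (3), its own local model already has risk $\tilde O(N^{-1-1/d})$. Merging it with one more client, whose labels are all correct, worsens the exponent.

## 4 Practical Consequences

**Compatibility with Secure Aggregation.** Jhunjhunwala et al. observe that the server needs each client's K-FAC factors separately, because a sum of Kronecker products does not factor. Under the hypothesis of Proposition 1 this obstacle can be removed. If each client's inputs span $\mathbb R^p$, replacing $A_i$ by the identity leaves the range of $\tilde F_i$ unchanged, and hence leaves $W^*$ unchanged. The server then needs only the sums $\sum_iB_i$, $\sum_iB_iW_i$ and $\sum_iW_i$.

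**Restoring the Centralized Rate.** Clients can also agree in advance on the extra coefficients, at no additional communication cost.

**Proposition 2.** *Let client $i$ keep its K-FAC factors but send $W_i'=W_0+\sum_{k\in D_i}g_k\beta_k'^\top$, where the $\beta'_k$ are determined by $(W_i'-W_0)^\top g_k=y_kx_k$ for $k\in D_i$. Then Theorem 2 holds with $\hat v=\mathcal I((y_kx_k)_k)$. In the model with bias, this predictor satisfies (3) for every partition.*

This correction keeps only the gates from local training, so it is specific to the kernel regime. It shows that messages of K-FAC size suffice for the fast rate.

## 5 Conclusion

For wide two-layer networks, K-FAC merging fits the training set as the full Fisher does, but its worst-case generalization suffers from a curse of dimensionality. Our bounds match up to a logarithmic factor. They concern noiseless labels, fixed dimension and the exact solution of (1). The experiments of Jhunjhunwala et al. use deeper, narrower networks and select a server iterate by validation. Whether damping or early stopping improves the worst-case rate remains open.

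## Appendix A: Additional Related Work

**Fisher merging.** Tao et al. (2026) give training and generalization bounds for a subsampled version of FedFisher, again formulated with the full Fisher. Tam et al. (2024) interpret merging as matching models on subspaces, and Proposition 1 gives a condition under which that matching is exact. Guo et al. (2026) test the choice $A_i=I$ as an ablation. For linear models it is well known that exact curvature recovers joint training while diagonal curvature can fail; see Heckel (2022) in continual learning. The full-Fisher parts of Theorems 2 and 3 combine this fact with standard estimates and serve as our benchmark.

**K-FAC in wide networks.** Zhang et al. (2019) and Karakida and Osawa (2020) prove convergence of K-FAC as an optimizer, and the former also use the Gram matrix of the gates. These results concern repeated preconditioned steps on one dataset, so disagreement between clients does not arise.

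**Kernel interpolation.** Lemma 4 follows the bump constructions of Rakhlin and Zhai (2019) and Buchholz (2022). Moving a multiplier across a Sobolev inner product, as in Lemma 6, is a classical device, related to the energy estimates of Hangelbroek et al. (2010). The parity structure of bias-free networks is known (Bach, 2017; Basri et al., 2019). The targets in Theorem 5, however, are ones that centralized training learns.

## Appendix B: Proofs

### B.1 Proof of Proposition 1

For both approximations, the range of $\tilde F_i$ is $\mathcal S_i=\{\sum_{k\in D_i}g_k\beta_k^\top:\beta_k\in E_k\}$. Since the $g_k$ are independent, the sum $\mathcal S=\sum_i\mathcal S_i$ is direct. The constraint in (1) therefore holds if and only if $\tilde F_i(W-W_i)=0$ for each $i$. By symmetry of $\tilde F_i$, this means $W-W_i\perp\mathcal S_i$, which is (2).

Independence also makes (2) solvable, so the feasible set is a translate of $\mathcal S^\perp$. The objective equals $M\|W-\bar W\|^2$ plus a constant. Its minimizer is thus the unique feasible point in $\bar W+\mathcal S$. ∎

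### B.2 Proofs of Theorems 1 and 2

#### B.2.1 Additional Notation and Basic Results

For a field $v$ and $a\in\mathbb R^p$ we have $\langle v,G(\cdot,x)a\rangle=a^\top v(x)$. This has three consequences.

**(F1)** The field $\mathcal I(u)$ lies in $\mathcal V=\{\sum_kG(\cdot,x_k)\gamma_k:\gamma_k\in E_k\}$. Its coefficients solve $P_k\sum_l\mathbf G_{kl}\gamma_l=P_ku_k$. The operator of this system is a compression of $\mathbf G\otimes I$, so its eigenvalues are at least $\lambda$.

**(F2)** For any field $v$, the field $\mathcal I((v(x_k))_k)$ is the orthogonal projection of $v$ onto $\mathcal V$.

**(F3)** The map $x\mapsto G(\cdot,x)x$ is a feature map for $\Theta$. Hence each $f^\star\in\mathcal H$ is represented by a unique field $v^\star$ in the closed span of these features, and $\|v^\star\|=\|f^\star\|_{\mathcal H}$. If $y_k=f^\star(x_k)$, then $v_i$ is the projection of $v^\star$ onto the span of client $i$'s features.

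Call $W$ *$R$-close* if each of its rows is within $R$ of the corresponding row of $W_0$.

**Lemma 1** (Du et al., 2019; Arora et al., 2019, Theorem 3.1 and Lemma C.1). *Under the conditions of Theorem 1, with probability at least $1-\delta$, every local iterate $W_i(t)$ is $\mathsf P/\sqrt m$-close. Moreover, the residuals $r_k(t)=y_k-f(W_{i(k)}(t),x_k)$ satisfy $r_k(t)^2\le\mathsf P\rho_t$.*

This is the centralized result with a union bound over clients.

For a deterministic radius $R=\mathsf P/\sqrt m$, let $\vartheta(x)$ be the fraction of neurons with $|w_{0,r}^\top x|\le R$. Only these neurons can change their gate at $x$, and their preactivations are at most $2R$ in absolute value. So for $R$-close $W,W'$,

$$
|g(W,x)-g(W',x)|^2\le\vartheta(x),\qquad |f(W,x)-g(W',x)^\top Wx|\le2R\sqrt m\,\vartheta(x). \tag{5}
$$

Write $g^0(x)=g(W_0,x)$ and $g_k^0=g^0(x_k)$. We have $\mathbb E\vartheta(x)\le R/\kappa$ and $\mathbb Ef(W_0,x)^2\le\kappa^2$. Also, $g^0(x)^\top g^0_k$ has mean $G(x,x_k)$ and variance at most $1/m$. Put $\mu'=\mu+\sum_k\delta_{x_k}$. By Markov's inequality, with probability at least $1-\delta$,

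$$
\int\vartheta\,d\mu'\le\frac{\mathsf P}{\kappa\sqrt m},\qquad\int f(W_0,\cdot)^2d\mu'\le\mathsf P\kappa^2,\qquad\sum_k\int\big(g^0(x)^\top g_k^0-G(x,x_k)\big)^2d\mu'\le\frac{\mathsf P}m. \tag{6}
$$

We use (6) for two radii. After rescaling $\delta$, we assume that it and Lemma 1 hold.

#### B.2.2 Proof of Theorem 1

Apply (5) and (6) with the radius of Lemma 1. For $m\ge\mathsf P/\kappa^2$ they give $(g_k^\top g_l)_{k,l}\succeq\frac\lambda2I$. Proposition 1 applies, and its coefficients solve

$$
P_k\sum_l(g_k^\top g_l)\beta_l=P_k(W_{i(k)}-\bar W)^\top g_k .
$$

The right side has norm at most $\|W_{i(k)}-\bar W\|_F\le\mathsf P$. As in (F1), the operator on the left has eigenvalues at least $\lambda/2$, so $|\beta_k|\le\mathsf P$. The entries of $g_k$ are at most $m^{-1/2}$ in absolute value. Hence $W^*$ is $R$-close for a second, larger deterministic radius $R=\mathsf P/\sqrt m$.

Since $x_k\in E_k$, (2) gives $g_k^\top W^*x_k=f(W_{i(k)},x_k)$. By (5) and (6),

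$$
|f(W^*,x_k)-f(W_{i(k)},x_k)|\le\frac{\mathsf P}{\kappa\sqrt m}.
$$

The residual bound in Lemma 1 completes the proof. ∎

#### B.2.3 Proof of Theorem 2

Write $\approx$ when the squared norm of the difference is at most $\mathsf P(\rho_K+\kappa^2+1/(\kappa\sqrt m))$.

*Local models.* Let $\hat\alpha_k=\eta\sum_{t<K}r_k(t)$. Lemma 1 gives $\eta\sum_t|r_k(t)|\le\mathsf P$. Summing the gradient steps and using (5),

$$
W_i-W_0=\eta\sum_{t<K}\sum_{k\in D_i}r_k(t)\,g(W_i(t),x_k)x_k^\top\approx\sum_{k\in D_i}\hat\alpha_kg_k^0x_k^\top .
$$

For $k\in D_i$, (5) and (6) then give

$$
y_k\approx f(W_i,x_k)\approx (g_k^{0})^\top(W_i-W_0)x_k\approx\sum_{l\in D_i}\Theta(x_k,x_l)\hat\alpha_l .
$$

This Gram matrix has eigenvalues at least $\lambda$. Thus $\hat\alpha\approx\alpha$ and $(W_i-W_0)^\top g_k\approx v_i(x_k)$.

*Merged model.* We have $W^*-W_0\approx\sum_kg_k^0\hat\gamma_k^\top$, where $\hat\gamma_k=\beta_k+\hat\alpha_kx_k/M$ lies in $E_k$ and has norm at most $\mathsf P$. Equation (2) becomes

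$$
P_k\sum_l\mathbf G_{kl}\hat\gamma_l\approx P_kv_{i(k)}(x_k).
$$

By (F1), $\hat\gamma\approx\gamma$, where $\gamma$ is the coefficient vector of $\hat v$. Finally, (5), (6) and $\vartheta^2\le\vartheta$ give, in $L^2(\mu)$,

$$
f(W^*,x)\approx g^0(x)^\top(W^*-W_0)x\approx\sum_kG(x,x_k)\gamma_k^\top x=\hat f(x).\qquad∎
$$

### B.3 Generalization Guarantees

#### B.3.1 Additional Definitions

We regard functions on $\mathcal X$ as functions of $z\in S^d$. Let $\varphi_\ell$ be the degree-$\ell$ spherical harmonic component of $\varphi$. The Sobolev space $H^\sigma$ has norm

$$
\|\varphi\|_\sigma^2=\sum_\ell(1+\ell(\ell+d-1))^\sigma\|\varphi_\ell\|_{L^2}^2,
$$

so $\|\cdot\|_0$ is the $L^2$ norm for the uniform probability measure. Put $s=(d+1)/2$. Since $s>d/2$, the space $H^s$ is a Banach algebra. An unsubscripted norm or inner product is that of $\mathcal G$ or $\mathcal G^p$.

Let $h=\sup_z\min_k|z-z_k|$. Let $q_k$ be the distance from $z_k$ to the other points of $\{\pm z_1,\dots,\pm z_N\}$. Fix a smooth cutoff $\psi$ that equals $1$ on $[0,\frac12]$ and is supported in $[0,1)$.

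#### B.3.2 Key Lemmas

**Lemma 2** (Le Gia et al., 2006; Narcowich et al., 2007). *If $h\le h_0(d)$ and $\varphi\in H^s$ vanishes at every $z_k$, then $\|\varphi\|_\sigma\le Ch^{s-\sigma}\|\varphi\|_s$ for $0\le\sigma\le s$.*

**Lemma 3** (Spectrum). *With bias, the eigenvalues $\mu_\ell$ of $G$ are all positive, and $\mu_\ell=c\,\ell^{-2s}(1+O(1/\ell))$. In particular, $\mathcal G=H^s$ with equivalent norms. Without bias, $\mathcal G$ is the orthogonal sum of the constants and the odd functions in $H^s$. Its norm is equivalent to $\|\cdot\|_s$, and $\|1\|^2=4$.*

*Proof.* Without bias, $G=\frac14+\frac1{2\pi}\arcsin(z^\top z')$. The second term has eigenvalues of exact order $\ell^{-d-1}$ in odd degrees and zero in even degrees (Bach, 2017, Appendix D).

With bias, $G=\Gamma(z^\top z')$, where

$$
\Gamma(t)=\frac14+\frac1{2\pi}\arcsin\frac{1+t}2=\frac12-\frac1\pi\arcsin\frac{\sqrt{1-t}}2 .
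$$

The first form shows that all Taylor coefficients of $\Gamma$ at $0$ are positive. The kernel $(z^\top z')^j$ is positive semi-definite and has a positive eigenvalue in degree $j$. Hence every $\mu_\ell>0$.

The second form gives $\Gamma(t)=\frac12-\sum_{j\ge0}b_j(1-t)^{j+1/2}$ with $b_0>0$, convergent for $0\le1-t<4$. By Rodrigues' formula and integration by parts, the degree-$\ell$ eigenvalue of $(1-t)^\beta$, for non-integer $\beta>0$, is

$$
C_{d,\beta}\prod_{n=0}^{\ell-1}\frac{n-\beta}{n+\beta+d}=C'_{d,\beta}\,\ell^{-d-2\beta}\big(1+O(1/\ell)\big),\qquad C_{d,\beta}>0 .
$$

Here $C'_{d,1/2}<0$, so the term $j=0$ gives the stated asymptotics. Each later term contributes $O(\ell^{-d-3})$. For even $J\ge d+2$, the tail $j\ge J$ belongs to $C^J[-1,1]$, so its eigenvalues are $O(\ell^{-J})$. ∎

**Lemma 4** (Interpolation cost). *For each $t\in\mathbb R^N$ there is an odd function $\varphi$ with $\varphi(z_k)=t_k$ and $\|\varphi\|_s^2\le C\sum_kt_k^2/q_k$. Consequently, in both models,*

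$$
\|\mathcal I(u)\|^2\le C\sum_k|u_k|^2/q_k,\qquad \|\mathbf G^{-1}\|_{\rm op}\le C\sum_k1/q_k .
$$

*Proof.* Take $\varphi(z)=\sum_kt_k[\psi(2|z-z_k|/q_k)-\psi(2|z+z_k|/q_k)]$. The bumps have disjoint supports and $(1-\Delta)^J$ is a local operator. Therefore $\|\varphi\|_{2J}^2\le C_J\sum_kt_k^2q_k^{d-4J}$ for each integer $J\ge0$.

Both sides are squared weighted $\ell^2$ norms, of the harmonic coefficients and of $t$ respectively. Stein–Weiss interpolation between $J=0$ and some $J\ge s/2$ gives the weight $q_k^{d-2s}=q_k^{-1}$. The consequences follow because $\|\mathcal I(u)\|^2$ and $t^\top\mathbf G^{-1}t$ are minimal squared norms of interpolants. ∎

**Lemma 5** (Random design). *For $N\ge2$, with probability at least $1-\delta$,*

$$
h\le C\big(\log(N/\delta)/N\big)^{1/d},\qquad\sum_k1/q_k\le CN^{1+1/d}/\delta .
$$

*Proof.* A covering argument gives $\Pr[h>t]\le Ct^{-d}e^{-cNt^d}$. A union bound gives $\Pr[q_k<t]\le\min\{1,CNt^d\}$. Since $d\ge2$,

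$$
\mathbb E[1/q_k]=\int_0^\infty\Pr[q_k<t]\,t^{-2}dt\le CN^{1/d}.
$$

Now apply Markov's inequality. ∎

The next two lemmas are the main new estimates. Lemma 6 gains a factor $h^2$ over a direct combination of Lemmas 2 and 4, which would not even give consistency.

**Lemma 6** (Commutator bound). *In the model with bias, suppose $h\le h_0$ and $x_k^\top u_k=0$ for all $k$. For any subspaces $E_k\ni x_k$,*

$$
\|x^\top\mathcal I(u)\|_0^2\le Ch^{d+3}\sum_k|u_k|^2/q_k .
$$

*Proof.* Let $\chi_1,\dots,\chi_p$ be the coordinates of $x(z)$. Multiplication by $\chi_j$ changes the harmonic degree by at most one. By Lemma 3, $|\mu_{\ell+1}^{-1}-\mu_\ell^{-1}|\le C(1+\ell)^{2s-1}$. So for $\zeta,\varphi\in H^s$, Cauchy–Schwarz gives

$$
\big|\langle\chi_j\zeta,\varphi\rangle-\langle\zeta,\chi_j\varphi\rangle\big|=\Big|\sum_{|\ell-\ell'|=1}(\mu_{\ell'}^{-1}-\mu_\ell^{-1})\langle\chi_j\zeta_\ell,\varphi_{\ell'}\rangle_{L^2}\Big|\le C\|\zeta\|_s\|\varphi\|_{s-1}. \tag{7}
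$$

Let $v=\mathcal I(u)$ have components $v^j$, and put $\varphi=x^\top v=\sum_j\chi_jv^j$. Because $x_k\in E_k$, we have $\varphi(z_k)=x_k^\top u_k=0$. Each $\chi_j\varphi$ thus vanishes on the sample. By (F1), $v^j$ is a combination of the $G(\cdot,x_k)$, so $\langle v^j,\chi_j\varphi\rangle=0$. Using (7) and then Lemma 2,

$$
\|\varphi\|^2=\sum_j\big(\langle\chi_jv^j,\varphi\rangle-\langle v^j,\chi_j\varphi\rangle\big)\le C\|v\|\,\|\varphi\|_{s-1}\le Ch\|v\|\,\|\varphi\| .
$$

Hence $\|\varphi\|\le Ch\|v\|$. A second use of Lemma 2 gives $\|\varphi\|_0\le Ch^{s+1}\|v\|$. Since $2s+2=d+3$, Lemma 4 finishes the proof. ∎

**Lemma 7** (Localized clients). *In either model, suppose all points of client $i$ lie within distance $r\le1/10$ of $z_0$. Let $x_0=x(z_0)$, and let $a\perp x_0$ be a unit vector. Then $|a^\top v_i(x_0)|\le C\sqrt r\,\|f^\star\|_{\mathcal H}$.*

*Proof.* Put $\zeta(z)=\psi(|z-z_0|/(2r))\,a^\top x(z)$. Since $a^\top x(z_0)=0$, we have $\|\zeta\|_{2J}\le C_Jr^{1+d/2-2J}$ for integers $J\ge0$. Interpolation gives $\|\zeta\|_s\le C\sqrt r$.

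By the algebra property, $w(z)=\zeta(z)G(x(z),x_0)\,x(z)$ has $H^s$ norm at most $C\sqrt r$. Without bias, replace $w(z)$ by the odd function $w(z)-w(-z)$, which has the same values on the client's points. In both models, $w$ is then a field with $\|w\|\le C\sqrt r$. Now

$$
a^\top v_i(x_0)=\sum_{k\in D_i}\alpha_kG(x_0,x_k)\,a^\top x_k=\sum_{k\in D_i}\alpha_kx_k^\top w(x_k)=\langle v_i,w\rangle ,
$$

and $\|v_i\|\le\|f^\star\|_{\mathcal H}$ by (F3). ∎

#### B.3.3 Proof of Theorem 3

Let $u_k=v_{i(k)}(x_k)-v^\star(x_k)$. Then $x_k^\top u_k=0$. By (F3) and $G(x,x)=\frac12$, we also have $|u_k|\le\|f^\star\|_{\mathcal H}$. Decompose the error as

$$
\hat f-f^\star=\underbrace{x^\top\big(\mathcal I((v^\star(x_k))_k)-v^\star\big)}_{T_1}+\underbrace{x^\top\mathcal I(u)}_{T_2}. \tag{8}
$$

The function $T_1$ vanishes on the sample. By (F2) and Lemma 3, $\|T_1\|_s\le C\|v^\star\|$. Lemma 2 gives

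$$
\|T_1\|_0^2\le Ch^{d+1}\|f^\star\|_{\mathcal H}^2 .
$$

For the full Fisher, $P_ku_k=0$, so $T_2=0$. For K-FAC with bias, Lemma 6 gives

$$
\|T_2\|_0^2\le Ch^{d+3}\|f^\star\|_{\mathcal H}^2\sum_k1/q_k .
$$

Substituting Lemma 5 proves (3) and (4). Its event depends only on the points $z_k$, so the bounds are uniform over targets and partitions. ∎

#### B.3.4 Proof of Theorem 4

In this proof constants may depend on $f^\star$, and $\epsilon=N^{-1/d}$. For $a\in\mathbb R^{d+2}$, let $\tau_z(a)$ be the projection of its first $d+1$ coordinates onto $z^\perp$. Note that $\tau_z(x(z))=0$. For a field $v$, write $(\tau v)(z)=\tau_z(v(z))$.

**Step 1: $\tau v^\star$ is not identically zero.** Let $\Phi(t)=\int_0^t\Gamma$. Let $\nu_\ell$ and $\nu_\ell'$ be the eigenvalues of $\Theta$ and $\Phi(z^\top z')$. By the Taylor coefficient argument in Lemma 3, they are positive.

For a harmonic $Y$ of degree $\ell$, the representing field in (F3) is $\nu_\ell^{-1}\int\Gamma(z^\top z')x(z')Y(z')\,dz'$. Its image under $\tau$ is

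$$
\frac1{\sqrt2\,\nu_\ell}\int\Gamma(z^\top z')\big(z'-(z^\top z')z\big)Y(z')\,dz'=\frac1{\sqrt2\,\nu_\ell}\nabla\!\int\Phi(z^\top z')Y(z')\,dz'=\frac{\nu_\ell'}{\sqrt2\,\nu_\ell}\nabla Y ,
$$

where $\nabla$ is the spherical gradient. The harmonic expansion of $f^\star$ converges in $\mathcal H$, so the corresponding fields converge uniformly. Gradients of harmonics of different degrees are orthogonal in $L^2$. Therefore

$$
\|\tau v^\star\|_0^2=\sum_{\ell\ge1}\frac{\nu_\ell'^2}{2\nu_\ell^2}\,\ell(\ell+d-1)\|f^\star_\ell\|_0^2>0 .
$$

**Step 2: the clients disagree on a cap.** Choose $t_0>0$ and a cap $\Omega$ on which $|\tau v^\star|\ge3t_0$. Shrink $\Omega$ until Lemma 7, applied at each of its points, gives $|\tau v_2|\le t_0$ on $\Omega$ for every sample.

Draw the samples as one infinite sequence. Almost surely client 1's points are dense, so (F3) gives $v_1\to v^\star$ in norm and hence uniformly. With probability tending to one, $(v_1,v_2)$ therefore belongs to the deterministic set

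$$
\mathcal K=\big\{w=(w_1,w_2):\ \|w_1\|,\|w_2\|\le\|f^\star\|_{\mathcal H},\ \ |\tau(w_1-w_2)|\ge t_0\text{ on }\Omega\big\}.
$$

With probability tending to one, both clients' inputs also span $\mathbb R^p$. In that case $\mathcal I(u)=\sum_kL_ku_k$, where $L_k\in\mathcal G$ is the minimum-norm function with $L_k(z_l)=\mathbb 1\{k=l\}$. For $w\in\mathcal K$, define

$$
e_w=\sum_kL_k\,x^\top(I-x_kx_k^\top)\,(w_{i(k)}-v^\star)(x_k).
$$

In (8) we have $T_2=e_{(v_1,v_2)}$. Also $\|T_1\|_0\le Ch^s=o_{\mathbb P}(\epsilon)$, because $s>1$. It suffices to prove that $\inf_{w\in\mathcal K}\|e_w\|_0\ge c\epsilon$ with probability tending to one. The infimum accounts for the dependence of the local fields on the random assignment.

**Step 3: a fixed pair $w$.** Let $T=\{k:z_k\in\Omega,\ q_k\ge c_1\epsilon\}$. The number of pairs $k<l$ with $\min_\pm|z_k\pm z_l|<c_1\epsilon$ has mean at most $Cc_1^dN$. Its variance is at most its mean, since the indicators are pairwise independent by rotation invariance. Take $c_1$ small. By Chebyshev's inequality and Lemma 5, with probability tending to one,

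$$
|T|\ge cN,\qquad h^{d+3}\le\frac{C\epsilon^3\log^3N}N,\qquad\sum_k\frac1{q_k}\le\frac{N\log N}\epsilon . \tag{9}
$$

Condition on such points and on the assignments outside $T$. Then

$$
e_w=e^0_w+\sum_{k\in T}\xi_k\phi_k,\qquad\phi_k=\tfrac12L_k\,x^\top a_k,\qquad a_k=(I-x_kx_k^\top)(w_1-w_2)(x_k),
$$

where $e_w^0$ is fixed and the $\xi_k$ are independent uniform signs.

Lemma 4 gives $\|L_k\|^2\le C/\epsilon$ for $k\in T$. Also $\|G(\cdot,x)-G(\cdot,x_k)\|^2\le C|z-z_k|$. Hence $L_k\ge\frac12$ on a cap of radius $c\epsilon$ around $z_k$.

The reflection $z\mapsto2(z^\top z_k)z_k-z$ preserves this cap and its measure. The part of $x^\top a_k$ that is odd under the reflection is $z^\top\tau_{z_k}(a_k)/\sqrt2$, and $|\tau_{z_k}(a_k)|\ge t_0$. Integrating its square over the cap gives $\|\phi_k\|_0^2\ge c\epsilon^{d+2}$. Since $N\epsilon^d=1$, for some $c_2>0$,

$$
\mathbb E_\xi\|e_w\|_0^2\ge\sum_{k\in T}\|\phi_k\|_0^2\ge c_2^2\epsilon^2 .
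$$

The map $\xi\mapsto\|e_w\|_0$ is convex on $\mathbb R^T$. By Lemma 6 and (9), it is $\Lambda$-Lipschitz with $\Lambda^2= C\epsilon^2N^{-1}\log^3N$. Talagrand's inequality (Ledoux, 2001, Corollary 4.10) states that such a function of independent signs deviates from its median by at least $t$ with probability at most $4e^{-t^2/(16\Lambda^2)}$. Integrating this tail shows that the median is at least $c_2\epsilon-8\Lambda$. For large $N$ we obtain

$$
\Pr_\xi\big[\|e_w\|_0<c_2\epsilon/2\big]\le4\exp(-cN/\log^3N). \tag{10}
$$

**Step 4: uniformity.** The fields in $\mathcal K$ are uniformly bounded and uniformly $\frac12$-Hölder. Rounding their values on a grid shows that $\mathcal K$ contains a sup-norm $\theta$-net of size at most $(C/\theta)^{C\theta^{-2d}}$. Take $\theta=\log^{-3}N$. By (10) and a union bound, with probability tending to one, $\|e_w\|_0\ge c_2\epsilon/2$ on the whole net.

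If $w$ and $w'$ are within $\theta$ in sup norm, Lemma 6 and (9) give, for every assignment,

$$
\|e_w-e_{w'}\|_0^2\le Ch^{d+3}\theta^2\sum_k1/q_k\le C\epsilon^2/\log^2N .
$$

Thus $\inf_{\mathcal K}\|e_w\|_0\ge c_2\epsilon/4$ with probability tending to one. ∎

#### B.3.5 Proof of Theorem 5

Almost surely any $p$ inputs are linearly independent, so $E_k=\mathbb R^p$ and $\mathcal I$ interpolates each coordinate separately. Let $v_i^{(j)}$ and $\hat v^{(j)}$ be the local and merged fields for the target $e_j^\top x$, where $e_j$ is the $j$-th basis vector. This target has $\mathcal H$-norm at most $2$, since the constant field $e_j$ represents it.

By Lemma 3, $\hat v^{(j)}$ is a constant vector $b_j$ plus an odd field. The prediction is therefore $b_j^\top x$ plus an even function. Even and odd functions are orthogonal in $L^2$, so $\mathcal R_j\ge|e_j-b_j|^2/p$. By Cauchy–Schwarz,

$$
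\sum_j\mathcal R_j\ge(1-b/p)^2,\qquad b=\sum_je_j^\top b_j . \tag{11}
$$

Lemma 7 with $z_0=z_k$ gives $v^{(j)}_{i(k)}(x_k)=(e_j^\top x_k)x_k+O(1/\log N)$. Hence

$$
\sum_je_j^\top v_{i(k)}^{(j)}(x_k)=1+t_k,\qquad\|t\|_\infty\le C/\log N .
$$

By linearity, $b$ is the constant term of the minimum-norm interpolant of $\mathbf 1+t$.

Let $Q$ be the inverse Gram matrix of the odd kernel $G-\frac14$. It exists by Lemma 4, and $t^\top Qt$ is the least squared norm of an odd interpolant of $t$. The number $b$ minimizes $4b^2+(\mathbf 1+t-b\mathbf 1)^\top Q(\mathbf 1+t-b\mathbf 1)$. Solving, and then using Cauchy–Schwarz,

$$
b=\frac{\mathbf 1^\top Q(\mathbf 1+t)}{4+\mathbf 1^\top Q\mathbf 1}\le1+\Big(\frac{t^\top Qt}{4+\mathbf 1^\top Q\mathbf 1}\Big)^{1/2}.
$$

Lemmas 4 and 5 give $t^\top Qt=O_{\mathbb P}(N^{1+1/d}\log^{-2}N)$.

For the denominator, let $\varphi$ be the minimum-norm odd interpolant of $\mathbf 1$. The function $1-\varphi$ vanishes on the sample, and $\|1-\varphi\|_0\ge1$ because $\varphi$ is odd. By Lemma 2,

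$$
4+\mathbf 1^\top Q\mathbf 1=\|1-\varphi\|^2\ge ch^{-d-1}.
$$

By Lemma 5, the ratio under the square root is $O_{\mathbb P}(\log^{1/d-1}N)=o_{\mathbb P}(1)$. So $b\le1+o_{\mathbb P}(1)$, and (11) proves the theorem. ∎

### B.4 Proof of Proposition 2

On the event used in Section B.2, the Gram matrix of the gates has eigenvalues at least $\lambda/2$. Each $\beta_k'$ is therefore a combination of its client's inputs and has norm at most $\mathsf P$. Thus $\beta_k'\in E_k$, and $W_i'$ is $\mathsf P/\sqrt m$-close.

Proposition 1 holds for arbitrary transmitted weights, so the bound on $\beta_k$ in Section B.2.2 is unchanged. The merged-model argument in Section B.2.3 now applies with $\beta_k'$ in place of $\hat\alpha_kx_k$, and $y_kx_k$ in place of $v_{i(k)}(x_k)$. This proves the first claim.

With bias, Lemma 3 gives $\|f^\star\|_s=\|x^\top v^\star\|_s\le C\|f^\star\|_{\mathcal H}$. So $v^\circ(x)=f^\star(x)x$ is a field of norm at most $C\|f^\star\|_{\mathcal H}$. It represents $f^\star$ and takes the value $y_kx_k$ at $x_k$. The error of the corrected predictor is exactly the term $T_1$ in (8) with $v^\circ$ in place of $v^\star$. The bound on that term gives (3). ∎
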